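\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Secret-Rate DP-PSI: Optimal Subsampling for\\ Hiding the Intersection Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a private set intersection (PSI) protocol reveals the number of matches, a party can blur that number (a) by planting artificial matches or (b) by withholding some of its own records. The DP-PSI protocol of Du et al.\ takes the second route: its receiver keeps each record independently with probability $p$. The receiver samples blindly, since it does not know which records match. We ask for the best blind sampler with a given recall $p$, and answer the question with matching upper and lower bounds in three settings.
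First, if at least $k$ records match, the optimal $\delta$ in $(\eps,\delta)$-differential privacy is essentially the probability that $(1-e^{-\eps})k$ specified records all survive a uniform sample of rate $p$. For large sets and small $\delta$, the least overlap that can be protected is therefore $(1+o(1))\ln(1/\delta)/((1-e^{-\eps})\ln(1/p))$. This grows as $1/\eps$, while Bernoulli sampling needs $1/\eps^2$.
Second, if counts below a threshold are suppressed, no assumption on the overlap is needed, and the optimal threshold is $(1+o(1))\ln(1/\delta)/\ln(1+(1-e^{-\eps})(1-p)/p)$. For a single count this improves the sample-and-threshold exponent of Bharadwaj and Cormode at every $\eps$ and $p$.
Third, the receiver can serve $\Theta(k^2)$ colluding senders, against $O(k)$ for Bernoulli sampling. For independent executions we determine the exact constant in terms of zeros of Bessel functions.
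All three optimal samplers draw the sampling rate at random and keep it secret. They need no new cryptography and no change on the sender's side.
\end{abstract}

\section{Diffie-Hellman PSI and Subsampling Preliminaries}

A sender holds a subset $X$ of a finite universe $U$. A receiver holds $Y\subset U$ of public size $n<|U|$. We call $|X\cap Y|$ the \emph{overlap}. Let $\mathsf H$ hash identifiers into a group of prime order, and let $a$ and $b$ be secret exponents of the sender and the receiver. The intersection-size protocol of Agrawal et al.~\cite{AES} runs as follows.
\begin{enumerate}
\item The sender transmits $\mathsf H(x)^a$ for $x\in X$.
\item The receiver returns the values $\mathsf H(x)^{ab}$, and also the values $\mathsf H(y)^b$ for $y\in Y$. Both lists are shuffled.
\item The sender raises the second list to the power $a$ and sees which of its entries occur in the first.
\end{enumerate}
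For semi-honest parties, under the decisional Diffie-Hellman assumption and with $\mathsf H$ a random oracle, the sender's view can be simulated from $X$, $n$ and $|X\cap Y|$~\cite{AES}.

DP-PSI~\cite{Du} adds randomness on both sides. The sender reports the match bits back through randomized response, so that the receiver obtains a noisy intersection. The receiver submits only a Bernoulli sample $S\subseteq Y$ of public rate $p$, so that the count $|X\cap S|$ is binomial. By \cite[Theorem 11]{Du}, this count is $(\eps,\delta)$-differentially private for $Y$ once the overlap is of order $\eps^{-2}\ln(1/\delta)$, for fixed $p$ and $\eps\le1$. Other work that derives privacy from sampling and suppression alone~\cite{LQS,BC} also uses Bernoulli samples. We optimize over all ways of choosing $S$.

Throughout, $\eps>0$ and $0<p<1$. We write
\begin{equation}
\theta\triangleq1-e^{-\eps},\qquad q(x)\triangleq1-e^{-\eps}(1-x)=x+\theta(1-x),\qquad D(x)\triangleq \mathrm{KL}\big(\operatorname{Ber}(q(x))\,\|\,\operatorname{Ber}(x)\big).
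\end{equation}
With $(s)_j=s(s-1)\cdots(s-j+1)$, we let $\pi_j(s)\triangleq(s)_j/(n)_j$. This is the probability that a uniform $s$-subset of $Y$ contains $j$ specified records.

\section{Secret-Rate DP-PSI Protocol and its Privacy Definition}

\begin{definition}[Blind sampler]
A blind sampler is any randomized map $Y\mapsto S(Y)\subseteq Y$. It may depend on $Y$ arbitrarily, but it has no access to $X$. It has \emph{recall} $p$ if $\E|S(Y)|\ge pn$ for every $Y$. It is \emph{symmetric} if it draws a size from a fixed law and then a uniform subset of that size.
\end{definition}

Our lower bounds hold for all blind samplers. Our constructions are symmetric, so they keep each individual record with probability at least $p$.

\subsection{Secret-Rate DP-PSI Protocol}
\begin{enumerate}
\item The receiver \emph{samples} $S\gets S(Y)$.
\item The receiver \emph{pads} $S$ to size $n$ with fresh random identifiers from a name space disjoint from $U$.
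\item The parties run the three steps of Section~I on $X$ and the padded set.
\item As in~\cite{Du}, the sender applies randomized response to the match bit of each of the $n$ positions and returns the positions reported as matches.
\item The receiver discards the padding positions and outputs the records at the other returned positions.
\end{enumerate}

\noindent Remark:
\begin{enumerate}
\item The padding never matches, and its only purpose is to hide $|S|$. By~\cite{AES}, the leakage about $Y$ is the single number $\mathcal M_{\mathsf Y}(X,Y)\triangleq|X\cap S(Y)|$. Our theorems are information-theoretic statements about this number.
\item Given $S$, the receiver's output has the same law as in~\cite{Du}, so the protection of $X$ is unchanged.
\item The party that uses the output is the one that chose $S$. It can rescale payload sums by the realized rate $|S|/n$, although that rate is hidden from the sender.
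\end{enumerate}

\subsection{Privacy Definition}
Sets $Y,Y'$ are neighbors if they differ by replacing one record. A view $\mathcal M$ satisfies the $(\eps,\delta)$-DP inequality~\cite{DMNS} on $(X,Y,Y')$ if
$\Pr[\mathcal M(X,Y)\in E]\le e^\eps\Pr[\mathcal M(X,Y')\in E]+\delta$ for all events $E$. Withholding records cannot hide an overlap of one from an overlap of zero unless $\delta\ge p$. One must therefore either assume a minimum overlap, as in~\cite{Du}, or suppress small counts, as in~\cite{LQS,BC}.

\begin{definition}
A blind sampler is \emph{$(\eps,\delta)$-private from overlap $k$} if $\mathcal M_{\mathsf Y}$ satisfies the DP inequality for all $X$ and all neighbors with $\max\{|X\cap Y|,|X\cap Y'|\}\ge k$. It is \emph{$(\eps,\delta)$-private with threshold $\tau$} if the inequality holds for all $X$ and all neighbors once counts below $\tau$ are replaced by $\bot$.
\end{definition}

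For a symmetric sampler, the law of the count depends only on the overlap $N$. We denote it by $Q_N$. The following reduction is proved in Appendix~\ref{app:sym}.

\begin{lemma}\label{lem:sym}
Every blind sampler can be replaced by a symmetric one with the same recall and privacy guarantees. This remains true if the view also contains $|S|$.
\end{lemma}

\section{DP Analysis}

\subsection{Privacy for $Y$ from a Minimum Overlap}
Let $m\triangleq\lfloor\theta k\rfloor$ and fix an integer $s_0\in[1,n]$. The receiver draws the sample size from the probability mass function $w$ on $\{0,\dots,n\}$ determined by
\begin{equation}\label{eq:w}
(s+1)\,w(s+1)=\begin{cases}(s+m)\,w(s),&0\le s<s_0,\\ (s-m)_+\,w(s),&s_0\le s<n,\end{cases}
\end{equation}
and then takes a uniform subset of that size. For $n\gg k\gg1/\theta$, this amounts to adding Laplace noise of scale $1/(\theta k)$ to the logarithm of the sampling rate.

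\begin{theorem}\label{th:overlap}
Let $k\le n$, $1\le m\le k-2$ and $1\le s_0\le n$.
\begin{enumerate}
\item[(a)] The sampler (\ref{eq:w}) has recall $\frac{m}{m+1}\cdot\frac{s_0}{n}$ and is $(\eps,\delta)$-private from overlap $k$ with
$\delta=(e^\eps-1)\,\pi_m(s_0)$.
\item[(b)] Every blind sampler with recall $s_0/n$ that is $(\eps,\delta)$-private from overlap $k$ has $\delta\ge\pi_{m+2}(s_0)/k$.
\item[(c)] Fix $\eps$ and $p$, and let $\delta\to0$ with $n/\ln(1/\delta)\to\infty$. The least overlap from which some blind sampler of recall $p$ is $(\eps,\delta)$-private is
\begin{equation}
k^*=(1+o(1))\,\frac{\ln(1/\delta)}{(1-e^{-\eps})\ln(1/p)}.
\end{equation}
\end{enumerate}
\end{theorem}

Parts (a) and (b) also cover overlaps that are a constant fraction of $n$. They show, for instance, that the largest recall compatible with $\delta=0$ is $(\theta k+O(1))/n$.

\noindent Proof Sketch (details are in Appendix~\ref{app:overlap}):
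\begin{itemize}
\item The \emph{first step} is an exact identity. Removing one of $N$ matches changes the law of the count by $s/N$ times the change caused by lowering the sample size from $s$ to $s-1$.
\item In the \emph{second step}, summation by parts moves this change onto $w$. The law (\ref{eq:w}) is the steepest one that absorbs it within a factor $1\pm\theta$. Only a boundary term at $s=n$ remains, and it gives $\delta$.
\item The \emph{third step} is the converse. Under every symmetric sampler, removing one of $k$ matches multiplies the $j$th factorial moment of the count by exactly $1-j/k$. This factor is below $e^{-\eps}$ once $j>\theta k$, so the normalized moment must be small enough to be charged to $\delta$.
\end{itemize}

The leakage profile of~\cite{Du} contains $|S|$, although the analysis there treats the count alone. The next result, proved in Appendix~\ref{app:visible}, shows that both the padding and the random rate are necessary.

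\begin{proposition}\label{prop:visible}
Fix $\eps$ and $p$.
\begin{enumerate}
\item[(a)] If the view contains $|S|$, every blind sampler of recall $p$ that is $(\eps,\delta)$-private from some overlap $k\le n$ has $\delta\ge p$.
\item[(b)] If the view contains $|S|$ and privacy is required only between the overlaps $k$ and $k-1$, then samplers of recall $p$ still have $\liminf_{n\to\infty}\delta\ge e^{-(1+o(1))kD(p)}$ as $k\to\infty$.
\item[(c)] Even with $|S|$ hidden, Bernoulli sampling at rate $p$ has $\delta\ge e^{-(1+o(1))kD(p)}$ from overlap $k$. With threshold $\tau\le q(p)n$, it has $\delta\ge e^{-(1+o(1))\tau D(p)/q(p)}$.
\end{enumerate}
\end{proposition}

As $\eps\to0$, the exponent $D(p)$ is asymptotic to $\eps^2(1-p)/(2p)$, whereas the exponent in Theorem~\ref{th:overlap}(c) is asymptotic to $\eps\ln(1/p)$.

\subsection{Privacy for $Y$ with a Threshold}
Now suppose that a matching service or a secure computation suppresses counts below $\tau$. The plain Diffie-Hellman protocol does not do this. Privacy is then required for every $X$, including a set chosen to isolate one record, so one sampler must work at all overlaps.

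Fix $x_0\in(0,1)$ and put $r\triangleq\theta\tau/q(x_0)$. The receiver draws a secret rate $P\in(0,1]$ with density proportional to
\begin{equation}\label{eq:v}
v(x)=\begin{cases}(x/x_0)^{r-2},&x\le x_0,\\ (x_0/x)^{\tau}\,\big(q(x)/q(x_0)\big)^{\tau-1},&x\ge x_0,\end{cases}
\end{equation}
and then keeps each record independently with probability $P$. Let $g(x)\triangleq x/q(x)$, which is increasing on $[0,1]$.

\begin{theorem}\label{th:threshold}
Let $\theta\tau\ge2$.
\begin{enumerate}
\item[(a)] The sampler (\ref{eq:v}) has recall $x_0(1-\frac1{\theta\tau})$. For every $n$, it is $(\eps,\delta)$-private with threshold $\tau$ for
$\delta=(e^\eps-1)\,g(x_0)^\tau/x_0$.
\item[(b)] Let $\tau\le pn$ and $0<\delta<1$. Every blind sampler of recall $p$ that is $(\eps,\delta)$-private with threshold $\tau$ satisfies
$\delta\,\big(2+\eps^{-1}\ln(1/\delta)\big)\ge g(p-\tau/n)^\tau$.
\item[(c)] In the limit of Theorem~\ref{th:overlap}(c), the least feasible threshold is
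\begin{equation}
\tau^*=(1+o(1))\,\frac{\ln(1/\delta)}{\ln\big(1+(1-e^{-\eps})(1-p)/p\big)}.
\end{equation}
\end{enumerate}
\end{theorem}

The density (\ref{eq:v}) is chosen so that, after two affine changes of variable, the posterior law of $P$ is monotonically comparable to Beta laws. Their means give the bounds $e^{\pm\eps}$ on the likelihood ratio at every overlap. The proof is in Appendix~\ref{app:threshold}.

\subsection{Privacy for $Y$ against Many Senders}
An ads supplier matches one user list against many advertisers. Let $R$ senders hold $X_1,\dots,X_R$. The receiver draws blind samples $S_1,\dots,S_R$, each of recall $p$, and the senders pool the counts $|X_i\cap S_i|$. Let $\delta_{R,k}(\eps)$ be the least $\delta$ for which the pooled view satisfies the DP inequality whenever $\max\{|X_i\cap Y|,|X_i\cap Y'|\}\ge k$ for all $i$.

Let $G_\mu(\eps)\triangleq\Phi(\frac\mu2-\frac\eps\mu)-e^\eps\Phi(-\frac\mu2-\frac\eps\mu)$ be the least $\delta$ for the pair $\mathcal N(\mu,1),\mathcal N(0,1)$~\cite{DRS}. It increases with $\mu$. Let $z_\nu$ be the first positive zero of the Bessel function $J_\nu$, and define
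\begin{equation}
\Lambda(p)\triangleq\sup_{\nu>0}\,\big(p\,z_\nu^2-\nu^2\big).
\end{equation}
This constant is positive and finite, since $z_\nu\ge z_0>0$ and $z_\nu/\nu\to1$.

\begin{theorem}\label{th:many}
Fix $p$. Let $k\to\infty$ with $n>k$ and $R/k^2\to\kappa\in(0,\infty)$, and put $\mu=\sqrt{\kappa\Lambda(p)}$.
\begin{enumerate}
\item[(a)] There are independent samplers with $\delta_{R,k}(\eps)\le G_\mu(\eps)+o(1)$ for every $\eps$.
\item[(b)] All independent samplers, identical or not, have $\delta_{R,k}(\eps)\ge G_\mu(\eps)-o(1)$ for every $\eps$.
\item[(c)] If arbitrarily correlated samplers have $\delta_{R,k}(\eps)\le G_{\mu'}(\eps)+o(1)$ for every $\eps$, where $\mu'>0$, then $\mu'\ge\mu/2$.
\end{enumerate}
\end{theorem}

A budget $\delta=G_\mu(\eps)$ therefore supports exactly $(1+o(1))\mu^2k^2/\Lambda(p)$ independent executions. Up to a vanishing perturbation, the optimal secret rate has density proportional to $J_\nu(z_\nu\sqrt x)^2/x$. Independent Bernoulli samples support only $O(k)$ executions, because the sum of the counts is $\Bin(Rk,p)$ or $\Bin(Rk+R,p)$, and these laws separate when $R/k\to\infty$. The proof is in Appendix~\ref{app:many}.

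\section{EVALUATIONS}
Table~\ref{tab} evaluates the bounds. All numbers in this section come from the formulas, and we report no experiments.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Bernoulli sampling \cite{Du,LQS,BC}}&\multicolumn{2}{c|}{Optimal blind sampling}\\ \cline{2-5}
&At best&$\eps=0.1,\ p=0.9$&Attained&$\eps=0.1,\ p=0.9$\\ \hline
Overlap $k/\ln(1/\delta)$&$1/D(p)$&1930&$1/(\theta\ln(1/p))$&99.7\\ \hline
Threshold $\tau/\ln(1/\delta)$&$q(p)/D(p)$&1756&$1/\ln(q(p)/p)$&95.1\\ \hline
Independent executions&$O(k)$&--&$\mu^2k^2/\Lambda(p)$&--\\ \hline
\end{tabular}
\caption{Leading-order comparison at equal recall $p$.}
\label{tab}
\end{table}

For a finite example, take $n=2^{20}$, $p=0.9$, $\eps=0.1$ and $\delta=10^{-9}$. The bound of~\cite{Du} requires an overlap above $10^5$. By Theorem~\ref{th:overlap}, an overlap of $1945$ suffices, and no blind sampler works from overlap $1300$.

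The closest earlier results are those of Li, Qardaji and Su~\cite{LQS} and of Bharadwaj and Cormode~\cite{BC}. The latter prove $\delta\le e^{-\tau D(p)/q(p)}$ for $p\le\theta$. Since $D(p)/q(p)=\ln(q(p)/p)-\eps(1-q(p))/q(p)$, the exponent in Theorem~\ref{th:threshold} is always strictly larger. Their guarantee covers a whole histogram, while ours covers the single count that PSI reveals.

There are also defenses outside the sampling model. Case, Honaker and Movahedi~\cite{CHM} plant about $\eps^{-1}\ln(1/\delta)$ artificial matches. This loses no data and needs no minimum overlap, but the other party must insert a shared pool of dummy records. The optimal blind sampler loses $(1-p)k^*$ matches on average at overlap $k^*$, which is about $\theta^{-1}\ln(1/\delta)$ for $p$ near one. For small $\eps$ it thus distorts that count by the same amount, without knowing which records match. The protocols of~\cite{Kac,Peng} instead add noise inside a heavier secure computation. Feldman, McMillan and Talwar~\cite{FMT} study the damage that visible batch sizes do to amplification by subsampling, and repair it with dummies.

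Several of our ideas have precedents. The sampler (\ref{eq:w}) is a multiplicative analogue of truncated geometric noise~\cite{CHM}. Ghazi et al.~\cite{GKMP} use negative binomial noise, which is Poisson noise with a random rate, for counting in the shuffle model. Minimizing Fisher information through a Schr\"odinger ground state is known for additive noise~\cite{FS,Sch}. The random-sign test in Theorem~\ref{th:many}(c) is a tracing attack in the style of~\cite{DSSUV}. To our knowledge, the optimal tradeoffs for blind samplers in Theorems~\ref{th:overlap}, \ref{th:threshold} and~\ref{th:many} are new.

\appendix

\subsection{Proof of Lemma~\ref{lem:sym}}\label{app:sym}
\begin{IEEEproof}
Let $\sigma$ be a uniform permutation of $U$ and put $\bar S(Y)=\sigma^{-1}S(\sigma Y)$. Recall is preserved. For each $\sigma$ we have $|X\cap\bar S(Y)|=|\sigma X\cap S(\sigma Y)|$ and $|\bar S(Y)|=|S(\sigma Y)|$. The instance $(\sigma X,\sigma Y,\sigma Y')$ has the same overlaps as $(X,Y,Y')$, so averaging its DP inequality over $\sigma$ gives the inequality for $\bar S$.

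For every permutation $\rho$, the set $\bar S(\rho Y)$ has the law of $\rho\bar S(Y)$. Hence the law of $|\bar S(Y)|$ does not depend on $Y$, and $\bar S(Y)$ is uniform given its size. The same argument, with one common $\sigma$, applies to a tuple $(S_1,\dots,S_R)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:overlap}}\label{app:overlap}
\begin{IEEEproof}
\emph{First Step.} Let $H_{N,s}$ be the law of the count $C$ when the overlap is $N$ and $S$ is a uniform $s$-subset. Declaring a uniformly chosen match to be a non-match lowers $C$ by one with conditional probability $C/N$. Deleting a uniformly chosen element of $S$ lowers it by one with conditional probability $C/s$. Therefore
\begin{equation}\label{eq:id}
N\,(H_{N,s}-H_{N-1,s})=s\,(H_{N,s}-H_{N,s-1}),
\end{equation}
because both sides integrate a function $\phi$ to $\E[C(\phi(C)-\phi(C-1))]$. For $s=0$ both sides are zero.

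\emph{Second Step.} Put $u(s)=s\,w(s)$ and $u(n+1)=0$. Averaging (\ref{eq:id}) against $w$ gives
\[
Q_{N-1}=\sum_{s=0}^n\Big(w(s)+\frac{u(s+1)-u(s)}N\Big)H_{N,s}.
\]
Let $N\ge k$. For $s<n$, (\ref{eq:w}) gives $|u(s+1)-u(s)|\le m\,w(s)\le\theta N w(s)$. The coefficient at $s=n$ is $w(n)-u(n)/N$. Thus, for every event $E$,
\[
e^{-\eps}Q_N(E)-u(n)/k\ \le\ Q_{N-1}(E)\ \le\ (1+\theta)\,Q_N(E)\ \le\ e^\eps Q_N(E).
\]
Neighbors with equal overlaps give equal laws, so privacy holds with $\delta=e^\eps u(n)/k$.

For $s\le s_0$, $w(s)$ is proportional to $\binom{s+m-1}{s}$, and
\[
\sum_{s\le s_0}\binom{s+m-1}{s}=\binom{s_0+m}{s_0},\qquad \sum_{s\le s_0}s\binom{s+m-1}{s}=m\binom{s_0+m}{s_0-1}.
\]
The mean size conditional on $s\le s_0$ is therefore $s_0m/(m+1)$, and the unconditional mean is no smaller. The first sum also gives $w(s_0)\le m/(s_0+m)$, so $u(s_0)\le m$. Hence
\[
u(n)=u(s_0)\prod_{s=s_0}^{n-1}\Big(1-\frac ms\Big)_+\le m\prod_{s=s_0}^{n-1}\Big(1-\frac m{s+1}\Big)_+=m\,\pi_m(s_0).
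\]
Since $e^\eps m/k\le e^\eps-1$, part (a) follows.

\emph{Third Step.} By Lemma~\ref{lem:sym}, assume that the sampler is symmetric. Let $j=m+2$ and $\phi(c)=(c)_j/(k)_j$, which lies in $[0,1]$ for $c=0,\dots,k$. Put $M=\E\,\pi_j(|S|)$. Counting ordered $j$-tuples of sampled matches gives $\E_{Q_N}(C)_j=(N)_jM$. The DP inequality extends to $[0,1]$-valued tests, so
\[
\delta\ge\E_{Q_k}\phi-e^\eps\,\E_{Q_{k-1}}\phi=M\Big(1-e^\eps\,\frac{k-j}k\Big)=Me^\eps\,\frac{j-\theta k}k\ge\frac Mk.
\]
The function $\pi_j$ is convex and nondecreasing on the nonnegative integers. Jensen's inequality gives $M\ge\pi_j(s_0)$, which proves (b).

For (c), take $k=\lfloor c\ln(1/\delta)\rfloor$ with $c$ constant, so that $k=o(n)$. Use $s_0=\lceil pn(m+1)/m\rceil$ in (a) and $s_0=\lfloor pn\rfloor$ in (b). Both bounds are then $p^{(1+o(1))\theta k}$. So $k$ is eventually feasible if $c\,\theta\ln(1/p)>1$ and infeasible if $c\,\theta\ln(1/p)<1$. Feasibility is monotone in $k$, and (c) follows.
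\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:visible}}\label{app:visible}
\begin{IEEEproof}
We may assume that the sampler is symmetric. The event $|X\cap S|<|S|$ has probability $0$ at overlap $n$ and at least $p$ at overlap $n-1$. This proves (a).

Let $B_{k,x}$ be the mass function of $\Bin(k,x)$, and put $\Delta_k(x)=\sum_c(B_{k,x}(c)-e^\eps B_{k-1,x}(c))_+$. Fix $x\in(0,1)$ and take $c=\lceil q(x)k\rceil+1$, which is at most $k$ for large $k$. Then
\[
\frac{B_{k-1,x}(c)}{B_{k,x}(c)}=\frac{k-c}{k(1-x)}\le e^{-\eps}-\frac1k.
\]
By Stirling's formula, this one value of $c$ contributes at least $B_{k,x}(c)/k=e^{-kD(x)-O(\ln k)}$ to $\Delta_k(x)$. Taking $x=p$ gives the first claim of (c). For the second, use the overlap $k=\lceil\tau/q(p)\rceil$, for which $c\ge\tau$.

For (b), fix $k$ and $\eta\in(0,p)$. As $n\to\infty$, $H_{N,s}-B_{N,s/n}\to0$ uniformly in $s$ for $N\le k$. Since $|S|$ is visible and has the same law on both inputs, $\delta\ge\E\,\Delta_k(|S|/n)-o(1)$. Further thinning is post-processing, so $\Delta_k$ is nondecreasing. Recall $p$ implies $\Pr[|S|/n\ge p-\eta]\ge\eta$. Hence $\liminf_n\delta\ge\eta\,\Delta_k(p-\eta)$. Let $k\to\infty$ and then $\eta\to0$.
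\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:threshold}}\label{app:threshold}
\begin{IEEEproof}
\emph{Part (a).} Note that $r\ge2$ and $\tau\ge3$. On $(0,x_0]$, the weight $v$ has mass $x_0/(r-1)$ and conditional mean $x_0(1-1/r)$. Since $r\ge\theta\tau$, this gives the recall. The function $v$ is continuous and has two monotonicity properties.

(i) \emph{$x^\tau v(x)/q(x)^{\tau-1}$ is nondecreasing on $(0,1]$.} Below $x_0$ it equals $g(x)^{\tau-1}\,x\,v(x)$, which increases. Above $x_0$ it is constant.

(ii) \emph{$x^\tau v(x)/(x-\theta)^{\tau-2}$ is nonincreasing on $(\theta,1]$.} Below $x_0$, its logarithmic derivative $\frac{\tau+r-2}x-\frac{\tau-2}{x-\theta}$ has the sign of $rx-\theta(\tau+r-2)$. This is at most zero because $rx\le rq(x_0)=\theta\tau$. Above $x_0$, the logarithmic derivative is $\frac{(\tau-1)e^{-\eps}}{q(x)}-\frac{\tau-2}{x-\theta}$. This is at most zero because $(\tau-1)e^{-\eps}\le\tau-\theta\tau\le\tau-2$ and $q(x)\ge x-\theta$.

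The law $Q_N=\Bin(N,P)$ is defined for all $N$, including $N>n$. For $\tau\le c<N$,
\[
\frac{Q_N(c)}{Q_{N-1}(c)}=\frac N{N-c}\,\E_*[1-x],
\]
where $\E_*$ refers to the density proportional to $x^c(1-x)^{N-c-1}v(x)$. We use the fact that reweighting a law on the line by a nondecreasing function cannot lower its mean, and reweighting by a nonincreasing function cannot raise it.

First substitute $y=q(x)$, so that $1-x=e^\eps(1-y)$. The law of $y$ is $\operatorname{Beta}(c,N-c)$ reweighted by $g(x)^{c-\tau}\,x^\tau v(x)/q(x)^{\tau-1}$ for $y>\theta$ and by zero otherwise. By (i) this weight is nondecreasing. Hence $\E_*[1-x]\le e^\eps(N-c)/N$.

Next condition on $x>\theta$ and substitute $y=e^\eps(x-\theta)$, so that $1-x=e^{-\eps}(1-y)$. The law of $y$ is $\operatorname{Beta}(c-1,N-c)$ reweighted by $(x/(x-\theta))^{c-\tau}\,x^\tau v(x)/(x-\theta)^{\tau-2}$. By (ii) this weight is nonincreasing, so the conditional mean of $1-x$ is at least $e^{-\eps}(N-c)/(N-1)$. On $x\le\theta$ the same bound holds pointwise, since $1-x\ge e^{-\eps}$. Altogether,
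\begin{equation}\label{eq:ratio}
e^{-\eps}\frac N{N-1}\le\frac{Q_N(c)}{Q_{N-1}(c)}\le e^\eps\qquad(\tau\le c<N).
\end{equation}

Now consider the output $\bot$. Let $W$ be the time of the $\tau$th success in an infinite sequence of trials at rate $P$. Then $Q_N(\bot)=\Pr[W>N]$, and $\Pr[W=j]=(\tau/j)\,Q_j(\tau)$ for $j\ge\tau$. By (\ref{eq:ratio}), $\Pr[W=j]\ge e^{-\eps}\Pr[W=j-1]$ for all $j$. Summing over $j>N$ gives
\[
e^{-\eps}Q_{N-1}(\bot)\le Q_N(\bot)\le Q_{N-1}(\bot).
\]
The only remaining output is $c=N\ge\tau$. It has probability $\E P^N\le\E P^\tau$ under $Q_N$ and zero under $Q_{N-1}$. By (i),
\[
\E P^\tau\le\frac r{x_0}\cdot\frac{x_0^\tau}{q(x_0)^{\tau-1}}\int_0^1q(x)^{\tau-1}dx\le\frac r{x_0}\cdot\frac{x_0^\tau}{q(x_0)^{\tau-1}}\cdot\frac{e^\eps}\tau=\frac{e^\eps-1}{x_0}\,g(x_0)^\tau .
\]

\emph{Part (b).} Assume that the sampler is symmetric, and list $Y$ in uniformly random order. Let $W$ be the position of the $\tau$th kept record, with $W=\infty$ if $|S|<\tau$. For $N\le n$, $F(N)\triangleq\Pr[W\le N]$ is the probability that the count is released at overlap $N$. So $F(\tau-1)=0$ and $F(N)\le e^\eps F(N-1)+\delta$, and the latter holds trivially for $N>n$. By induction, $F(\tau+j)\le\delta\sum_{i=0}^je^{\eps i}\le\delta e^{\eps j}/\theta$. Splitting the following sum at $j=\lceil\eps^{-1}\ln(1/\delta)\rceil$ gives
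\begin{equation}\label{eq:laplace}
\E\,e^{-\eps(W-\tau)}=\sum_{j\ge0}\theta e^{-\eps j}F(\tau+j)\le\sum_{j\ge0}\min\{\delta,\theta e^{-\eps j}\}\le\delta\big(2+\eps^{-1}\ln(1/\delta)\big).
\end{equation}

Mark each dropped record independently with probability $\theta$. The left side of (\ref{eq:laplace}) is the probability that $\tau$ kept records appear before any marked one. Given $|S|=s>\tau$ and $L$ marks, this probability is
\[
\prod_{i=0}^{\tau-1}\frac{s-i}{s-i+L}\ge\Big(\frac{s-\tau}{s-\tau+L}\Big)^\tau.
\]
Put $x=(s-\tau)_+/n$. The right side is convex and decreasing in $L$, and $\E[L\mid s]\le\theta n(1-x)$. So the probability given $s$ is at least $g(x)^\tau$. This bound also holds for $s\le\tau$, where it is zero.

The second derivative of $g^\tau$ has the sign of $(\tau-1)\theta-2(1-\theta)x$, which is positive on $[0,1]$ because $\theta\tau\ge2$. Since $\E x\ge p-\tau/n$, Jensen's inequality shows that (\ref{eq:laplace}) is at least $g(p-\tau/n)^\tau$.

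\emph{Part (c).} Take $\tau=\lfloor c\ln(1/\delta)\rfloor$ and $x_0=p/(1-\frac1{\theta\tau})$. Both bounds are $g(p)^{(1+o(1))\tau}$, and $1/g(p)=1+\theta(1-p)/p$. Raising the threshold is post-processing, so feasibility is monotone in $\tau$ and (c) follows as before.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:many}}\label{app:many}
\begin{IEEEproof}
For $\nu>0$ and $0<z\le z_\nu$, let $\chi(t)=J_\nu(ze^{-t/2})$. This function is positive for $t>0$, and it equals $e^{-\nu t/2}$ times an entire function of $e^{-t}$ that is nonzero at the origin. Bessel's equation reads
\begin{equation}\label{eq:bessel}
4\chi''=(\nu^2-z^2e^{-t})\,\chi.
\end{equation}

\emph{Part (a): the sampler.} Take $z=z_\nu$. Let $T\ge0$ have density $f\propto\chi^2$, and put $P=e^{-T}$. Since $\chi(0)=0$, integration by parts and (\ref{eq:bessel}) give
\[
I(f)\triangleq\int_0^\infty\frac{f'^2}f=\frac{4\int\chi'^2}{\int\chi^2}=z_\nu^2\,\E P-\nu^2.
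\]
The mean $\E P=\int_0^1J_\nu(z_\nu\sqrt x)^2dx\big/\int_0^1J_\nu(z_\nu\sqrt x)^2\frac{dx}x$ is continuous in $\nu$. It tends to $1$ as $\nu\to\infty$, because $I(f)\ge0$. It tends to $0$ as $\nu\to0$, because the numerator is at most $1$ and the denominator diverges by Fatou's lemma. Choose $\nu$ with $\E P=p$. Then $I(f)\le\Lambda(p)$.

Let $\lambda=p/(1-p)$, $\eta=k^{-3/2}$ and $f_k(t)=(1-\eta)f(t)+\eta\lambda e^{-\lambda t}$. Each execution draws a fresh $T\sim f_k$ and keeps records independently with probability $e^{-T}$. The recall is $p$. Convexity of Fisher information gives $I(f_k)\le\Lambda(p)+o(1)$. On $[1,\infty)$ the ratio $f'/f$ is bounded. On $[0,1]$ we have $|f'|=O(\sqrt f)$ and $f_k=\Omega(\sqrt{\eta f})$. Hence $\sup|f_k'/f_k|=O(k^{3/4})$.

\emph{Part (a): privacy.} Let $K_N(t)=\Bin(N,e^{-t})$. Differentiating its generating function gives $K_{N-1}=K_N+K_N'/N$, the continuous form of (\ref{eq:id}). Integration by parts yields
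\[
Q_N=\int_0^\infty K_Nf_k,\qquad Q_{N-1}=\int_0^\infty K_N\Big(f_k-\frac{f_k'}N\Big)-\beta K_N(0),\qquad\beta\triangleq\frac{f_k(0)}N.
\]
For $N\ge k$ and large $k$, $\tilde f=(f_k-f_k'/N)/(1+\beta)$ is a probability density. The law $Q_{N-1}$ is within total variation $\beta=O(k^{-5/2})$ of $\int K_N\tilde f$. These errors sum to $o(1)$ over the $R=O(k^2)$ executions.

Fix any sequence of admissible instances, and ignore the executions whose overlap does not change. By post-processing, it suffices to analyze a product of pairs $(f_k,\tilde f_i)$, each in either order. Put $u_i=\tilde f_i/f_k-1$. Under $f_k$,
\[
\E u_i=0,\qquad\sup|u_i|=O(k^{-1/4}),\qquad\sum_i\E u_i^2\le R\,I(f_k)/k^2\le\mu^2+o(1).
\]
In either order, the log-likelihood ratio $\pm\ln(1+u_i)$ has mean $(\frac12+o(1))\E u_i^2$ and variance $(1+o(1))\E u_i^2$ under the first law of the pair. Pass to a subsequence on which $\sum_i\E u_i^2\to\mu_0^2\le\mu^2$. By Lindeberg's theorem, the total log-likelihood ratio $L$ converges in law to $\mathcal N(\mu_0^2/2,\mu_0^2)$. The least $\delta$ for the product is $\E(1-e^{\eps-L})_+$, which tends to $G_{\mu_0}(\eps)\le G_\mu(\eps)$, where $G_0=0$.

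\emph{A test function for (b) and (c).} Fix $\nu$ and $z<z_\nu$ with $\Lambda'\triangleq pz^2-\nu^2>0$. The value $\Lambda'$ can be made arbitrarily close to $\Lambda(p)$. Define $h(e^{-t})=2\chi'(t)/\chi(t)$. Since $z<z_\nu$, the function $h$ is smooth on $[0,1]$, and (\ref{eq:bessel}) gives
\[
2xh'(x)-h(x)^2=z^2x-\nu^2.
\]
Let $N=k+1$ and consider one symmetric sampler of recall $p$. Let $c$ count the kept records among $k$ fixed ones, and let $b$ indicate that one further record is kept. Put $x=(c+b)/N$ and $d=h(x)-h(c/N)$. By symmetry $\Pr[b=1\mid x]=x$, so $\E d=\E[xh'(x)]/N+O(N^{-2})$. Since $\E x\ge p$,
\[
\E\big[2d/N-h(c/N)^2/N^2\big]\ge\Lambda'/N^2-O(N^{-3}).
\]
For $R$ symmetric samplers with any joint law, put $A=\sum_id_i/N$ and $V=\sum_ih(c_i/N)^2/N^2$. Both are bounded uniformly in $k$, and
\begin{equation}\label{eq:AV}
\E[2A-V]\ge\kappa\Lambda'-o(1).
\end{equation}

\emph{Part (b).} Give all senders the same set $X$, with overlaps $k+1$ and $k$ on neighbors $Y$ and $Y'$. Let $C_i$ be the observed counts and put $T=\sum_ih(C_i/N)/N$. For a permutation $\sigma$ of $U$, run the original independent samplers on $(\sigma X,\sigma Y,\sigma Y')$. Let $A_\sigma$ be the mean of $T$ on $\sigma Y$ minus its mean on $\sigma Y'$. Let $V_\sigma=\sum_i\E h(C_i/N)^2/N^2$ on $\sigma Y'$. Averaging over $\sigma$ symmetrizes each sampler. So by (\ref{eq:AV}), some $\sigma$ has $2A_\sigma-V_\sigma\ge\kappa\Lambda'-o(1)$, and we fix it.

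Pass to a subsequence on which $\delta_{R,k}(\eps)$ tends to its lower limit, which we may assume is below $1$. The two product laws then have total variation bounded away from $1$. Their Hellinger affinity is thus bounded below, so the squared Hellinger distances of their factors have bounded sum. By Cauchy-Schwarz, the total variation distances of the factors sum to $O(\sqrt R)$. The two variances of $T$ therefore differ by $O(\sqrt R/N^2)=o(1)$.

On a further subsequence, both variances tend to a limit $s^2$, while $V_\sigma\to V_\infty\ge s^2$ and $A_\sigma\to A_\infty\in(0,\infty]$. If $s=0$ or $A_\infty=\infty$, Chebyshev's inequality gives $\delta_{R,k}(\eps)\to1$, a contradiction. Otherwise Lindeberg's theorem applies, since the summands of $T$ are independent and $O(1/N)$. Threshold tests on $T$ then give $\lim\delta_{R,k}(\eps)\ge G_{A_\infty/s}(\eps)$. Finally,
\[
A_\infty^2/s^2\ge A_\infty^2/V_\infty\ge2A_\infty-V_\infty\ge\kappa\Lambda'.
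\]
Letting $\Lambda'\to\Lambda(p)$ proves (b).

\emph{Part (c).} Symmetrize the tuple of samplers as in Appendix~\ref{app:sym}. Let $Y'$ replace $y\in Y$ by $y'$, and let $B$ consist of $k$ of their common records. Put $c_i=|B\cap S_i|$ and $b_i=\mathbf 1[y\in S_i]$. The law of $(c_i)_i$ is the same on $Y$ and $Y'$. Draw independent uniform signs $\xi_i$. Set $X_i=B\cup\{y\}$ if $\xi_i=1$, and $X_i=B$ otherwise. For a constant $\zeta>0$ and an independent standard normal $\Gamma$, the senders compute
\[
T=\frac{N^{-1}\sum_i\xi_ih(C_i/N)+\zeta\Gamma}{\sqrt{N^{-2}\sum_ih(C_i/N)^2+\zeta^2}}.
\]
On $Y'$ we have $C_i=c_i$. On $Y$ we have $\xi_ih(C_i/N)=\xi_i\big(h(c_i/N)+d_i/2\big)+d_i/2$, with $d_i=O(1/N)$. In both cases the denominator is $\sqrt{V+\zeta^2}+o(1)$.

Condition on the samples and apply Lindeberg's theorem to the signs. Uniformly in the samples, the distribution function of $T$ is within $o(1)$ of that of $\mathcal N(0,1)$ on $Y'$, and of $\mathcal N(Z,1)$ on $Y$, where $Z=A/(2\sqrt{V+\zeta^2})$. Pass to a subsequence on which $(A,V)$ converges in law, and keep the same letters for the limit.

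Take $t>\mu'/2$ and $\eps=\mu't-\mu'^2/2$. The DP inequality for the event $T>t$, averaged over the signs, gives
\[
\E\,\Phi(Z-t)\le e^\eps\Phi(-t)+G_{\mu'}(\eps)=\Phi(\mu'-t).
\]
Letting $t\to\infty$ forces $Z\le\mu'$ almost surely. Hence
\[
2A-V-\zeta^2\le4\mu'\sqrt{V+\zeta^2}-(V+\zeta^2)\le4\mu'^2.
\]
By (\ref{eq:AV}), $\kappa\Lambda'-\zeta^2\le4\mu'^2$. Letting $\zeta\to0$ and $\Lambda'\to\Lambda(p)$ proves (c).
\end{IEEEproof}

\end{document}
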